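# The Fixed-Rank Nyström Error Bound from One Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp, Yurtsever, Udell, and Cevher proved an explicit relative-error bound for the rank-truncated Nyström approximation of a positive-semidefinite (psd) matrix. This paper gives a simpler proof of their theorem, with the same constants, over the real and complex fields. One Gaussian integration by parts shows that no eigenvector of the input carries more than a small share of the expected error. Adding up the shares proves the theorem. The argument does not partition the test matrix, and it needs neither a structural error bound nor the inverse Wishart distribution. It also yields a stronger spectral decay estimate and an explicit high-probability bound.

## 1 Motivation

A psd matrix that is too large to store can be tracked through its product with a random matrix that has $k$ columns. Tropp et al. [1] showed how to extract an accurate rank-$r$ approximation from this sketch.

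**Choosing the Sketch Size.** Their main theorem [1, Thm. 4.1] bounds the ratio between the expected Schatten 1-norm error and the optimal error by

$$1+\frac{r}{k-r-\alpha}=\Big(1-\frac{r}{k-\alpha}\Big)^{-1},\tag{1.1}$$

where $\alpha=1$ for real matrices and $\alpha=0$ for complex matrices. A user can therefore select $k$ before any data arrive.

**Explaining the Constant.** The established proofs reach the left-hand side of (1.1) through the mean of an inverse Wishart matrix. The right-hand side suggests a plainer explanation. Each of the $r$ leading eigenvectors should account for at most a fraction $1/(k-\alpha)$ of the total error, and the remaining eigenvectors together cannot contribute more than the optimal error. We show that this explanation can be proved directly.

### 1.1 Notation and Background

We work over $\mathbb F\in\{\mathbb R,\mathbb C\}$, with $\alpha$ as above. We write ${}^*$ for the adjoint, ${}^\dagger$ for the pseudoinverse, $\preceq$ for the psd order, and $\|\cdot\|_p$ for the Schatten $p$-norm. The standard basis vectors are $e_b$. For a psd matrix $H$, the matrix $[\![H]\!]_r$ is any truncation of an eigendecomposition to the $r$ largest eigenvalues. A standard normal variable has density proportional to $\mathrm e^{-x^2/2}$ on $\mathbb R$, or to $\mathrm e^{-|z|^2}$ on $\mathbb C$.

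The psd input $A\in\mathbb F^{n\times n}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $u_1,\dots,u_n$. Its optimal rank-$r$ errors are

$$\|A-[\![A]\!]_r\|_1=\tau_r:=\sum_{i>r}\lambda_i\qquad\text{and}\qquad\|A-[\![A]\!]_r\|_\infty=\lambda_{r+1}.$$

We use two textbook facts [2] about the decreasingly ordered eigenvalues of Hermitian matrices $H$ and $K$.

- **Ky Fan.** For orthonormal $v_1,\dots,v_r$, we have $\sum_{i\le r}v_i^*Hv_i\le\sum_{i\le r}\lambda_i(H)$.
- **Weyl.** For $i+r\le n$, we have $\lambda_{i+r}(H+K)\le\lambda_i(H)+\lambda_{r+1}(K)$.

## 2 Fixed-Rank Nyström Approximation and Its Analysis

**The Sketch.** The test matrix $\Omega\in\mathbb F^{n\times k}$ is *Gaussian* if its entries are independent standard normal variables. It is *orthonormal* if it comes from orthonormalizing the columns of a Gaussian matrix. The sketch is $Y=A\Omega$.

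**The Approximation.** The Nyström approximation and its rank-$r$ truncation are

$$\hat A=Y(\Omega^*Y)^\dagger Y^*\qquad\text{and}\qquad\hat A_r=[\![\hat A]\!]_r.\tag{2.1}$$

**Error Analysis: Prior Art.** With its citations unfolded, the proof of the Schatten 1-norm bound in [1] has four stages.

1. Pass to the randomized SVD of $A^{1/2}$, and handle the truncation with a theorem of Gu [3].
2. Split $\Omega$ into blocks $\Omega_1,\Omega_2$ along the leading and trailing eigenspaces, and prove a structural error bound in terms of $\Omega_2\Omega_1^\dagger$ [4, 5].
3. Use the independence of the blocks to average over $\Omega_2$.
4. Average over $\Omega_1$ with the formula for the mean of a real or complex inverse Wishart matrix.

The last stage supplies the denominator in (1.1), and it needs a proof of its own.

Later treatments of the untruncated error refine this scheme. The most economical one we know is in the survey [6, Sec. 4.4.1], which obtains the structural bound from a trial solution of a least-squares problem. The analysis in [7, Sec. 8] also splits $\Omega$ and uses the inverse Wishart mean.

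**Error Analysis: Proposal.** We replace stages 2–4 by one calculation. For each $t>0$, the residual $A-\hat A$ has a smooth upper bound $R\preceq A$. Integration by parts gives

$$\mathbb E\,u_i^*Ru_i\le\frac{t+\mathbb E\operatorname{tr}R}{k-\alpha}\qquad\text{for every }i.\tag{2.2}$$

This inequality does not involve the target rank. The rank enters when we apply (2.2) to $r$ terms of the trace and move them to the other side. That subtraction produces the denominator $k-r-\alpha$.

**Summary of Contributions.**

1. We prove both expectation bounds of [1, Thm. 4.1] from integration by parts and the two facts in Sec. 1.1. No probability distribution has to be identified, and no inverse moment has to be computed. (Apps. A.1–A.4)
2. The same lines prove the spectral decay theorem [1, Thm. 4.2] with a smaller constant, so that result needs no separate argument. (App. A.4)
3. A weighted form of the calculation gives a high-probability bound without any concentration inequality. (App. A.5)

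**Related Work.** The closest precedents for (2.2) that we know are the **expected projection** estimates of Dereziński et al. [8] and Dereziński and Rebrova [9, Thm. 3.8]. These suggest that the mean residual is about $A(I+\gamma A)^{-1}$, where $1/\gamma$ is roughly the mean error divided by $k$. They are approximations that require a large stable rank, whereas (2.2) is a one-sided bound for every psd matrix.

**Gaussian integration by parts** is often called Stein's lemma [10]. Applying it to a resolvent is a standard technique in random matrix theory [11], and Haff [12] used a related identity to compute inverse Wishart moments. The contribution here is the inequality (2.2) and its use to bound the error in terms of itself.

The **deterministic ingredients** are known, and we reprove them. The projector formula for $\hat A$ is due to Gittens [13]. The inequalities in Proposition A.1 are the ones that [1] derives from Gu's work [3, Thms. 3.4–3.5], and our spectral-norm step is the same as theirs. The device of raising the leading eigenvalues, used only in App. A.5, appears in [14, 15].

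Among **other error bounds**, Wang et al. [16] give a relative-error guarantee for the truncated Nyström approximation. Epperly and Webber [15] sharpen the bound for the untruncated approximation by a factor that depends on $\operatorname{rank}A$. We do not pursue that refinement.

## 3 Theoretical Results

**Relative Error Bound.** We begin with the main theorem of [1].

**Theorem 3.1 (Relative Error; Tropp et al.).** *Let $A\in\mathbb F^{n\times n}$ be psd, let $1\le r<k\le n$, and let $\Omega\in\mathbb F^{n\times k}$ be Gaussian or orthonormal. The approximation (2.1) obeys*

$$\mathbb E\|A-\hat A_r\|_1\le\Big(1+\frac r{k-r-\alpha}\Big)\|A-[\![A]\!]_r\|_1,\tag{3.1}$$

$$\mathbb E\|A-\hat A_r\|_\infty\le\|A-[\![A]\!]_r\|_\infty+\frac r{k-r-\alpha}\,\|A-[\![A]\!]_r\|_1.\tag{3.2}$$

The proof occupies Apps. A.1–A.4. Both statements concern the nonnegative *excess errors*

$$\Delta_p:=\|A-\hat A_r\|_p-\|A-[\![A]\!]_r\|_p,\qquad p\in\{1,\infty\}.$$

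**Spectral Decay.** Since (2.2) holds for every eigenvector, we may split the spectrum at any index $\varrho$.

**Theorem 3.2 (Spectral Decay).** *Under the hypotheses of Theorem 3.1, for each integer $0\le\varrho<k-\alpha$,*

$$\mathbb E\Delta_\infty\le\mathbb E\Delta_1\le\frac r{k-\varrho-\alpha}\,\tau_\varrho.\tag{3.3}$$

See App. A.4 for the proof. The choice $\varrho=r$ gives (3.1)–(3.2). The estimate in [1, Thm. 4.2] has $2(k-\alpha)$ in place of the numerator $r$, so (3.3) reduces its excess term by a factor of at least two.

**High-Probability Bound.** The statement in [1] adds that comparable bounds hold with high probability, without specifying them. Here is an explicit version.

**Theorem 3.3 (Moments and Tails).** *Under the hypotheses of Theorem 3.1, let $q\ge1$ be an integer such that $r_q:=r+(1+\alpha)(q-1)<k-\alpha$. Then*

$$(\mathbb E\Delta_1^q)^{1/q}\le\frac{r_q}{k-r_q-\alpha}\,\tau_r.\tag{3.4}$$

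*For each $s>1$, with probability at least $1-s^{-q}$,*

$$\Delta_\infty\le\Delta_1\le\frac{s\,r_q}{k-r_q-\alpha}\,\tau_r.\tag{3.5}$$

The proof is in App. A.5. For a failure probability $\delta\in(0,1)$, take $s=\mathrm e$ and $q=\lceil\log(1/\delta)\rceil$. Then any sketch size $k\ge(1+\mathrm e/\varepsilon)r_q+\alpha$ gives $\|A-\hat A_r\|_1\le(1+\varepsilon)\tau_r$ with probability at least $1-\delta$.

**Conclusions.** Both expectation theorems of [1] follow from the fact that no eigenvector carries a large share of the mean error. The argument is specific to test matrices whose range is uniformly distributed, which is the setting of those theorems. For sparse or structured test matrices, the structural bound remains the appropriate tool.

## Appendix A: Details of the Proofs

### A.1 A Smoothed Residual

Put $X=A^{1/2}\Omega$, and let $P=X(X^*X)^\dagger X^*$ be the orthogonal projector onto its range. The definition (2.1) reads $\hat A=A^{1/2}PA^{1/2}$. Orthonormalizing $\Omega$ does not change $P$, so we take $\Omega$ to be Gaussian from now on.

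Fix $t>0$, and define

$$R:=A^{1/2}(I+t^{-1}XX^*)^{-1}A^{1/2}.$$

The middle factor has eigenvalues in $(0,1]$, and it acts as the identity on $\operatorname{range}(X)^\perp$. It therefore lies between $I-P$ and $I$, whence

$$0\preceq A-\hat A\preceq R\preceq A.\tag{A.1}$$

Next, multiply the identity $(I+t^{-1}XX^*)^{-1}\,t^{-1}XX^*=I-(I+t^{-1}XX^*)^{-1}$ on both sides by $A^{1/2}$. This gives

$$LA=A-R,\qquad\text{where }L:=t^{-1}R\,\Omega\Omega^*.\tag{A.2}$$

### A.2 The Cost of Truncation

Both excess errors are controlled by $r$ diagonal entries of $R$ in the eigenbasis of $A$.

**Proposition A.1 (Truncation).** *For every $\Omega$, we have $\Delta_\infty\le\Delta_1\le\sum_{i\le r}u_i^*Ru_i$.*

*Proof.* The matrix $E=A-\hat A_r$ is psd because $\hat A_r\preceq\hat A\preceq A$. By Ky Fan's inequality and (A.1),

$$\|E\|_1=\operatorname{tr}A-\sum_{i\le r}\lambda_i(\hat A)\le\tau_r+\sum_{i\le r}u_i^*(A-\hat A)u_i\le\tau_r+\sum_{i\le r}u_i^*Ru_i.$$

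Since $\lambda_{r+1}(\hat A_r)=0$, Weyl's inequality gives $\lambda_i(E)\ge\lambda_{i+r}$. Sum over $2\le i\le n-r$ to get $\|E\|_1-\|E\|_\infty\ge\tau_r-\lambda_{r+1}$. This says that $\Delta_\infty\le\Delta_1$. ∎

### A.3 Analysis of the Smoothed Residual

The next result is the only probabilistic step in the proof of the expectation bounds.

**Proposition A.2 (Share of One Eigenvector).** *For every unit eigenvector $u$ of $A$,*

$$(k-\alpha)\,\mathbb E\,u^*Ru\le t+\mathbb E\operatorname{tr}R.$$

*Proof.* Let $\omega$ be one column of $\Omega$, with entries $\omega_b$. Write $\partial_b$ for $\partial/\partial\omega_b$ in the real case and for the Wirtinger derivative $\partial/\partial\bar\omega_b$ in the complex case. In either field, $\partial_b$ multiplies the Gaussian density by $-\omega_b$. Integration by parts gives

$$\mathbb E[\omega_bf]=\mathbb E[\partial_bf]\tag{A.3}$$

whenever $f$ is smooth, and $f$ and its first derivatives grow at most polynomially.

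We have $\partial_b\omega^*=e_b^*$ and $\partial_b\omega=\alpha e_b$. The rule for differentiating a matrix inverse yields

$$\partial_bR=-t^{-1}R\,(\omega e_b^*+\alpha e_b\omega^*)\,R.\tag{A.4}$$

Since $R$ is bounded, its first derivatives grow at most linearly, and (A.3) applies to the entries of $Re_b\omega^*$. Thus

$$\mathbb E[R\omega\omega^*]=\sum_b\mathbb E\big[\partial_b(Re_b\omega^*)\big]=\mathbb E\big[R-t^{-1}(\operatorname{tr}R)\,R\omega\omega^*-\alpha t^{-1}R^2\omega\omega^*\big].\tag{A.5}$$

The last term occurs only in the real case, where we used $\omega^*Re_b=e_b^*R\omega$. Sum (A.5) over the $k$ columns. The left-hand side becomes $t\,\mathbb EL$, and rearranging gives

$$k\,\mathbb ER=\mathbb E[ML],\qquad\text{where }M:=(t+\operatorname{tr}R)\,I+\alpha R.\tag{A.6}$$

Now let $Au=\lambda u$. If $\lambda=0$, then $u^*Ru=0$ by (A.1), and the claim is immediate. Otherwise, (A.2) gives $Lu=u-\lambda^{-1}Ru$. The matrix $MR=(t+\operatorname{tr}R)R+\alpha R^2$ is psd, so

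$$u^*MLu\le u^*Mu=t+\operatorname{tr}R+\alpha\,u^*Ru.$$

Take expectations, and apply (A.6). ∎

### A.4 Theorems 3.1 and 3.2: Expectation Bounds

Set $m=(t+\mathbb E\operatorname{tr}R)/(k-\alpha)$. Each number $\mathbb E\,u_i^*Ru_i$ is at most $m$ by Proposition A.2, and at most $\lambda_i$ by (A.1). Use the first bound for $i\le\varrho$ and the second for $i>\varrho$:

$$(k-\alpha)\,m=t+\sum_i\mathbb E\,u_i^*Ru_i\le t+\varrho\,m+\tau_\varrho.$$

Solve for $m$, and invoke Proposition A.1:

$$\mathbb E\Delta_\infty\le\mathbb E\Delta_1\le r\,m\le\frac{r\,(t+\tau_\varrho)}{k-\varrho-\alpha}.$$

The excess errors do not depend on $t$. Letting $t\downarrow0$ proves Theorem 3.2, and the choice $\varrho=r$ proves Theorem 3.1 when $r<k-\alpha$.

The only remaining case is $\mathbb F=\mathbb R$ and $k=r+1$, where the denominator in Theorem 3.1 vanishes. If $\tau_r>0$, the bounds are infinite. If $\tau_r=0$, then $\operatorname{rank}A<k$, so $\operatorname{range}X=\operatorname{range}A$ almost surely and $\hat A_r=A$. ∎

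### A.5 Theorem 3.3: Moment and Tail Bounds

The tail bound (3.5) follows from (3.4) by Markov's inequality and Proposition A.1. The case $q=1$ of (3.4) is proved above, and the case $A=0$ is trivial. Assume that $q\ge2$ and $\lambda_1>0$.

Let $Q=\sum_{i\le r}u_iu_i^*$ and $h=\operatorname{tr}(QR)$. Proposition A.1 states that $\Delta_1\le h$ for every $t>0$. It suffices to prove

$$(\mathbb Eh^q)^{1/q}\le\frac{r_q\,(t+\tau_r)}{k-r_q-\alpha}.\tag{A.7}$$

For invertible $A$, we have $R=(A^{-1}+t^{-1}\Omega\Omega^*)^{-1}$, which increases with $A$ in the psd order. By continuity, $R$ is increasing in $A$ on all psd matrices. Raising $\lambda_2,\dots,\lambda_r$ to $\lambda_1$ can thus only increase $h$, and it leaves $\tau_r$ unchanged. In proving (A.7), we may therefore assume that $AQ=\lambda_1Q$. Then (A.2) gives

$$LQ=Q-\lambda_1^{-1}RQ.\tag{A.8}$$

Repeat the calculation (A.5) with the bounded weight $h^{q-1}$. By (A.4),

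$$\partial_bh=-(1+\alpha)\,t^{-1}e_b^*RQR\,\omega,\qquad\text{so}\qquad\sum_b(\partial_bh)\,Re_b\omega^*=-(1+\alpha)\,t^{-1}R^2QR\,\omega\omega^*.$$

After we sum over the columns, the product rule adds one term to (A.6):

$$k\,\mathbb E[h^{q-1}R]=\mathbb E[h^{q-1}ML]+(r_q-r)\,\mathbb E[h^{q-2}R^2QL].\tag{A.9}$$

Multiply on the right by $Q$, and take the trace. The product of two psd matrices has nonnegative trace, so (A.8) implies

$$\begin{aligned}\operatorname{tr}(MLQ)&=\operatorname{tr}(MQ)-\lambda_1^{-1}\operatorname{tr}(MR\cdot Q)\le r\,(t+\operatorname{tr}R)+\alpha h,\\ \operatorname{tr}(R^2QLQ)&=\operatorname{tr}(R^2Q)-\lambda_1^{-1}\operatorname{tr}(R^2\cdot QRQ)\le h\operatorname{tr}R.\end{aligned}$$

The second line also uses $R^2\preceq(\operatorname{tr}R)R$. From (A.1), we have $\operatorname{tr}R\le h+\tau_r$. Combining these estimates with (A.9), and then applying Hölder's inequality, we find

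$$(k-\alpha)\,\mathbb Eh^q\le r_q\,\mathbb E\big[h^{q-1}(t+\tau_r+h)\big]\le r_q\,(t+\tau_r)\,(\mathbb Eh^q)^{1-1/q}+r_q\,\mathbb Eh^q.$$

All moments are finite because $h\le\operatorname{tr}A$. Rearranging proves (A.7). ∎

## References

[1] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. In *Adv. Neural Information Processing Systems 30*, 2017. arXiv:1706.05736.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 37(3):A1139–A1173, 2015.

[4] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53(2):217–288, 2011.

[5] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Randomized single-view algorithms for low-rank matrix approximation. ACM Report 2017-01, Caltech, 2017. arXiv:1609.00048.

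[6] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

[7] J. A. Tropp and R. J. Webber. Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications. arXiv:2306.12418, 2023.

[8] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

[9] M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

[10] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9(6):1135–1151, 1981.

[11] L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. Amer. Math. Soc., 2011.

[12] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, 9(4):531–544, 1979.

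[13] A. Gittens. The spectral norm error of the naïve Nyström extension. arXiv:1110.5305, 2011.

[14] R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. *Algorithmica*, 72(1):264–281, 2015.

[15] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[16] S. Wang, A. Gittens, and M. W. Mahoney. Scalable kernel k-means clustering with Nyström approximation: Relative-error bounds. arXiv:1706.02803, 2017.
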